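\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{ex}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\mathcal{C}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{\LARGE \bf A One-Step Comparison Yields a Short Proof of the Sobolev Bound on Controller Suboptimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An approximate value function is turned into a feedback controller by minimizing the associated Hamiltonian. Jones and Peet showed that the suboptimality of this controller is at most an explicit constant times the $W^{1,\infty}$ error of the approximation. Their theorem concerns finite horizon problems with a compact input set and continuous data that are Lipschitz in the state. The approximation must be Lipschitz, its sub- and superdifferentials must together make up its Clarke gradient, and the closed loop must have a solution. In this paper we give a short proof of the theorem with no added hypotheses. We compare the closed-loop input with a nearly optimal input over one short time step, and never use the Hamilton-Jacobi-Bellman equation or its residual. The proof gives a stronger bound, which involves only the error in the spatial gradient and whose constant is sharp.
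\end{abstract}

\section{Introduction}
Suppose that the Value Function (VF), $V^*$, of a continuous time Optimal Control Problem (OCP) is known only through an approximation $J$. The usual design procedure treats $J$ as if it were exact and selects, at each time and state, an input that minimizes the Hamiltonian. One would like to know how much cost this substitution adds.

For finite horizon OCPs with Lipschitz data and a compact input set, and for a class of possibly nonsmooth $J$, Jones and Peet~\cite[Thm.~1]{JP25} bound the added cost by $C\|J-V^*\|_{W^{1,\infty}}$ with an explicit $C$. An earlier bound of this form appears in~\cite[Thm.~4]{JP20}. The proof in~\cite{JP25}, the only one we know of in this generality, passes through the residual of $J$ in the Hamilton-Jacobi-Bellman (HJB) equation. It builds a modified OCP for which the controller is optimal, and proves that the residual is lower semicontinuous in order to carry almost everywhere bounds over to individual trajectories. It then estimates the residual from both sides, using Rademacher's theorem and the fact that $V^*$ is a viscosity solution.

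Related guarantees also rest on the HJB equation. Liu~\cite{Liu26} bounds the optimality gap by a relative residual, for infinite horizon input-affine problems and continuously differentiable approximations. Kunisch and V\'asquez-Varas~\cite{KV23} use HJB supersolutions to analyze smooth feedback laws for infinite horizon problems with nonsmooth VFs.

In discrete time there is a more direct argument, found in Singh and Yee~\cite{SY94} and in~\cite[Prop.~6.1]{BT96}. Over one step, the greedy action is at least as good as the optimal action when both are judged by $J$. It is therefore almost as good when both are judged by $V^*$, and the losses of the individual steps add up to the total loss. This last identity is often called the performance difference lemma~\cite{KL02}; see~\cite{ZTY23} for a continuous time version. We borrow this strategy, and our contribution is to show that it works in the nonsmooth setting of~\cite{JP25}. Two trajectories that leave the same state with speed at most $M$ are at most $2Mh$ apart after time $h$. If $J-V^*$ is $\eps$-Lipschitz in the state, a step of length $h$ therefore loses at most $2M\eps h+o(h)$. The outcome, Theorem~\ref{thm:main}, is the bound $2TM\eps$ over a horizon $T$, which implies the bound of~\cite{JP25}.

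\textbf{Notation:} We write $\|\cdot\|_2$ for the Euclidean norm, $B_R$ for the open ball of radius $R$ about the origin, and $\bar B_R$ for its closure. The norm $\|F\|_{W^{1,\infty}(\Omega)}$ is the sum of the $L^\infty(\Omega)$ norms of $F$ and of its first order weak derivatives. Let $F$ be Lipschitz near $z\in\R^N$. The superdifferential $D^+F(z)$ consists of those $\xi\in\R^N$ for which
\[
F(z+w)\le F(z)+\xi^\top w+o(\|w\|_2)\quad\text{as } w\to0.
\]
The subdifferential $D^-F(z)$ is defined by the reverse inequality, and $D^\pm F(z):=D^+F(z)\cup D^-F(z)$. Clarke's directional derivative and gradient are
\begin{align*}
F^\circ(z;d)&:=\limsup_{y\to z,\ h\downarrow0}\frac{F(y+hd)-F(y)}{h},\\
\partial_CF(z)&:=\{\xi:\ \xi^\top d\le F^\circ(z;d)\text{ for all }d\in\R^N\}.
\end{align*}
The set $\partial_CF(z)$ is nonempty and compact, and
\begin{equation}\label{eq:support}
F^\circ(z;d)=\max_{\xi\in\partial_CF(z)}\xi^\top d .
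\end{equation}
This consequence of the Hahn-Banach theorem~\cite[Prop.~2.1.2]{Clarke83} is the only result of nonsmooth analysis that we quote.

\section{Optimal Control Problems}
An \emph{admissible input} is a measurable function $u:[0,T]\to U$. The cost of $u$ from $(t_0,x_0)\in[0,T]\times\R^n$, and the VF, are
\begin{align}
\cost(t_0,x_0,u)&:=\int_{t_0}^Tc(s,x(s),u(s))\,ds+g(x(T)),\notag\\
V^*(t_0,x_0)&:=\inf_{u\text{ admissible}}\cost(t_0,x_0,u),\label{eq:OCP}
\end{align}
where $x$ is the absolutely continuous solution of $\dot x(s)=f(s,x(s),u(s))$, $x(t_0)=x_0$. When $t_0=0$ and $x_0$ is understood, we call this solution $x_u$. The Hamiltonian is
\[
H(t,x,a,q):=c(t,x,a)+q^\top f(t,x,a).
\]

\begin{definition}\label{def:L}
OCP~\eqref{eq:OCP} is of \textbf{class $L$} if
\begin{enumerate}
\item $T>0$ and $U\subset\R^m$ is nonempty and compact;
\item $f$, $c$, $g$ are continuous, and are Lipschitz in $x$ with constants $\alpha_f,\alpha_c,\alpha_g$ independent of $(t,a)\in[0,T]\times U$;
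\item $\|f\|_2$, $|c|$, $|g|$ are at most $1+\|x\|_2$ times positive constants $\beta_f,\beta_c,\beta_g$, respectively.
\end{enumerate}
\end{definition}

Under these conditions every admissible input has a unique trajectory. We need only the following standard estimates.

\begin{lemma}\label{lem:basic}
For an OCP of class $L$, every trajectory starting from $(t_0,x_0)$ satisfies
\begin{equation}\label{eq:growth}
1+\|x(s)\|_2\le(1+\|x_0\|_2)e^{\beta_fT},\qquad s\in[t_0,T],
\end{equation}
and $V^*$ is Lipschitz on bounded subsets of $[0,T]\times\R^n$.
\end{lemma}
\begin{proof}
Gronwall's inequality gives Eq.~\eqref{eq:growth}. It also shows that $\cost(t_0,\cdot,u)$ is Lipschitz with constant $K:=(T\alpha_c+\alpha_g)e^{\alpha_fT}$. Splitting the cost at a time $t_1\ge t_0$, we get
\begin{align*}
&|\cost(t_0,x_0,u)-\cost(t_1,x_0,u)|\\
&\quad\le\int_{t_0}^{t_1}|c(s,x(s),u(s))|\,ds+K\|x(t_1)-x_0\|_2\\
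&\quad\le(\beta_c+K\beta_f)(1+\|x_0\|_2)e^{\beta_fT}(t_1-t_0).
\end{align*}
Neither constant depends on $u$, so both estimates pass to the infimum, which is finite because $\cost(T,\cdot,u)=g$.
\end{proof}

Controllers are constructed from sub- and superdifferentials as in~\cite{JP25}, where the construction is based on Zhou~\cite{Zhou93}.

\begin{definition}\label{def:J}
A function $J:[0,T]\times\R^n\to\R$, Lipschitz on bounded sets, is an \textbf{admissible candidate VF} with controller $\pi_J:[0,T]\times\R^n\to U$ if the following hold.
\begin{enumerate}
\item $D^\pm J=\partial_CJ$ on $(0,T)\times\R^n$.
\item For each $(t,x)\in(0,T)\times\R^n$, the minimum
\begin{equation}\label{eq:min}
\min_{(p,q)\in D^\pm J(t,x),\ a\in U}\{p+H(t,x,a,q)\}
\end{equation}
is attained by a triple $(p,q,a)$ with $a=\pi_J(t,x)$. Here $p\in\R$ is the time component and $q\in\R^n$.
\item For each $x_0$ there is an admissible input $u$ such that $u(t)=\pi_J(t,x_u(t))$ for almost every $t$. We write $u_{\pi_J,x_0}$ for any such input.
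\end{enumerate}
\end{definition}

The hypotheses in~\cite[Defns.~1--3]{JP25} imply those above. We have only dropped requirements that will not be used, such as a global Lipschitz constant for $J$ and uniqueness of the closed-loop solution.

\section{A Performance Bound Obtained By One-Step Comparison}\label{sec:main}
The loss of an admissible input $u$ at the initial state $x_0$ is
\[
L(u,x_0):=\cost(0,x_0,u)-V^*(0,x_0).
\]
We state the bound now and prove it after one lemma. The inequality between the first and last terms of Eq.~\eqref{eq:main} is Theorem~1 of~\cite{JP25}.

\begin{theorem}\label{thm:main}
Let OCP~\eqref{eq:OCP} be of class $L$ (Defn.~\ref{def:L}), let $J$ be an admissible candidate VF (Defn.~\ref{def:J}), and let $x_0\in\R^n$. Set $R:=(1+\|x_0\|_2)e^{\beta_fT}-1$, $\Omega:=(0,T)\times B_R$, and
\[
M:=\max_{\bar\Omega\times U}\|f\|_2,\qquad
\eps:=\esssup_{\Omega}\|\nabla_x(J-V^*)\|_2 .
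\]
Then
\begin{equation}\label{eq:main}
L(u_{\pi_J,x_0},x_0)\le 2TM\eps\le C\,\|J-V^*\|_{W^{1,\infty}(\Omega)},
\end{equation}
where $C:=2\max\{1,T,T\beta_f(1+R)\}$.
\end{theorem}

For the rest of this section fix $x_0$ and write $u:=u_{\pi_J,x_0}$. By Eq.~\eqref{eq:growth}, the trajectory $x_v$ of any admissible input $v$ stays in $\bar B_R$, and so has speed at most $M$. We judge $v$ at time $t$ by the cost paid so far plus the cost still to come, as predicted by $J$ or by $V^*$:
\begin{align*}
J_v(t)&:=\int_0^tc(s,x_v(s),v(s))\,ds+J(t,x_v(t)),\\
V^*_v(t)&:=\int_0^tc(s,x_v(s),v(s))\,ds+V^*(t,x_v(t)).
\end{align*}
By Defn.~\ref{def:J} and Lemma~\ref{lem:basic}, both are Lipschitz functions of $t$. The next lemma says that, when judged by $J$, no input beats $u$ to first order over a short step.

\begin{lemma}\label{lem:greedy}
In the setting of Theorem~\ref{thm:main}, for almost every $t\in(0,T)$,
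\begin{equation}\label{eq:greedy}
J_u(t+h)\le J_v(t+h)+o(h)\quad\text{as }h\downarrow0,
\end{equation}
uniformly over admissible inputs $v$ that agree with $u$ on $[0,t)$.
\end{lemma}
\begin{proof}
For almost every $t$ we have $u(t)=\pi_J(t,x_u(t))$ and $\dot x_u(t)=f(t,x_u(t),u(t))$, the integral in $J_u$ has derivative $c(t,x_u(t),u(t))$, and $J_u$ is differentiable. Fix such a $t$, put $z:=(t,x_u(t))$, and let $E$ be the minimum~\eqref{eq:min} at $z$.

\underline{\textbf{Part 1:}} \emph{$J_u$ changes at rate $E$.} Let $(p,q,u(t))$ attain the minimum. If $(p,q)\in D^+J(z)$ then, for $h$ of either sign,
\begin{align*}
J_u(t+h)-J_u(t)&\le h\,[\,p+H(z,u(t),q)\,]+o(|h|)\\
&=hE+o(|h|).
\end{align*}
If $(p,q)\in D^-J(z)$ the inequality is reversed. In both cases, dividing by $h>0$ and by $h<0$ gives $\dot J_u(t)=E$.

\underline{\textbf{Part 2:}} \emph{$J_v$ changes at rate at least $E$.} Let
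\[
w:=\Big(h,\ \int_t^{t+h}f(s,x_v(s),v(s))\,ds\Big),
\]
so that $z+w=(t+h,x_v(t+h))$ and $\|w\|_2\le(1+M)h$. It follows from Eq.~\eqref{eq:support} (see Lemma~\ref{lem:clarke} in the appendix) that some $(p,q)\in\partial_CJ(z)=D^\pm J(z)$, depending on $w$, satisfies $J(z+w)-J(z)\ge(p,q)^\top w-o(h)$. Adding the running cost gives
\begin{align*}
&J_v(t+h)-J_u(t)\\
&\quad\ge\int_t^{t+h}[\,p+H(s,x_v(s),v(s),q)\,]\,ds-o(h)\\
&\quad\ge\int_t^{t+h}[\,p+H(z,v(s),q)\,]\,ds-o(h)\ \ge\ hE-o(h).
\end{align*}
The second inequality holds because $(s,x_v(s))$ is within $(1+M)h$ of $z$, the sets $U$ and $\partial_CJ(z)$ are compact, and $H$ is uniformly continuous on compact sets. The third is the definition of $E$. All error terms are uniform in $v$, so comparison with Part~1 gives Eq.~\eqref{eq:greedy}.
\end{proof}

It remains to take $v$ nearly optimal and to exchange $J$ for $V^*$.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
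The second inequality in Eq.~\eqref{eq:main} holds because $M\le\beta_f(1+R)$ and $\eps\le\|J-V^*\|_{W^{1,\infty}(\Omega)}$. For the first, note that $V^*_u$ is Lipschitz and that $L(u,x_0)=V^*_u(T)-V^*_u(0)$, since $V^*(T,\cdot)=g$. It is therefore enough to show that $\dot V^*_u(t)\le2M\eps$ at each $t$ where this derivative exists and Lemma~\ref{lem:greedy} applies.

Given $0<h<T-t$, let $v$ agree with $u$ on $[0,t)$ and have cost within $h^2$ of the optimum from $(t,x_u(t))$. The part of $v$ after time $t+h$ competes in the infimum that defines $V^*(t+h,x_v(t+h))$, so
\[
V^*_v(t+h)\le\cost(0,x_0,v)\le V^*_u(t)+h^2 .
\]
The error $W:=J-V^*$ is $\eps$-Lipschitz in $x$ on $\bar\Omega$ (Lemma~\ref{lem:slice} in the appendix), and $\|x_v(t+h)-x_u(t+h)\|_2\le2Mh$. Together with Lemma~\ref{lem:greedy}, these facts give
\begin{align*}
&V^*_u(t+h)-V^*_u(t)\\
&\quad\le V^*_u(t+h)-V^*_v(t+h)+h^2\\
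&\quad=J_u(t+h)-J_v(t+h)+h^2\\
&\qquad+W(t+h,x_v(t+h))-W(t+h,x_u(t+h))\\
&\quad\le o(h)+2M\eps h .
\end{align*}
Divide by $h$ and let $h\downarrow0$.
\end{proof}

\section{Interpretation of the Performance Bound}
A trajectory may lie entirely in the null set where $J$ or $V^*$ fails to be differentiable. An almost everywhere bound on the HJB residual says nothing directly about such a trajectory, and this is why~\cite{JP25} needs a semicontinuity argument. A Lipschitz bound on $J-V^*$ holds at every pair of points, so the difficulty does not arise when values are compared instead of gradients. Likewise, we use nothing about $V^*$ beyond its definition and Lemma~\ref{lem:basic}. Viscosity solutions, Rademacher's theorem and the modified OCP are not needed, and optimal inputs need not exist. Apart from the standard estimates of Lemma~\ref{lem:basic}, the step shared with~\cite{JP25} is the chain rule of~\cite[Lemma~5]{JP25}, which is reproved in Part~1 of Lemma~\ref{lem:greedy}.

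The two trajectories are compared at the same instant $t+h$. This explains why neither the size of $J-V^*$ nor its time derivative appears in $2TM\eps$. The separate residual estimate~\cite[Prop.~1]{JP25} is neither used nor reproved here. It remains of independent interest, since it can be evaluated without knowing $V^*$.

\section{Analytical Examples}
Both examples use $n=1$, $U=[-1,1]$, $f(t,x,a)=a$, $c\equiv0$ and $g(x)=x$. Then $M=1$ and $V^*(t,x)=x-(T-t)$.

\begin{ex}
Let $J(t,x)=-\delta x$ with $\delta\ge0$. The controller $\pi_J\equiv1$ attains the minimum~\eqref{eq:min}, and its loss is $(x_0+T)-(x_0-T)=2T$. Since $\eps=1+\delta$, the bound $2TM\eps$ equals $2T(1+\delta)$. It is attained when $\delta=0$. It is also approached as $\delta\downarrow0$, where the minimizing input is unique. Hence the factor $2$ in $2TM\eps$ cannot be reduced.
\end{ex}

\begin{ex}
Let $J(t,x)=V^*(t,x)+\sin(kt)$ with $k>0$, so that $\pi_J\equiv-1$. The $W^{1,\infty}$ error and the $L^\infty$ norm of the HJB residual are both at least $k$. However, $\eps=0$, so Theorem~\ref{thm:main} certifies that the controller is optimal.
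\end{ex}

\section{Conclusion}
For OCPs of class $L$ and admissible candidate VFs, the Sobolev performance bound of Jones and Peet follows from the one-step comparison familiar from discrete time. The comparison avoids the HJB equation and shows that the loss is at most $2TM$ times the $L^\infty$ error in the spatial gradient, with equality in some cases.

\section{Appendix: Two Facts About Lipschitz Functions}
Both facts are standard and do not involve the OCP. We include proofs for completeness.

\begin{lemma}\label{lem:clarke}
If $F$ is Lipschitz near $z\in\R^N$ then, as $w\to0$,
\[
F(z+w)-F(z)\ge\min_{\xi\in\partial_CF(z)}\xi^\top w-o(\|w\|_2).
\]
\end{lemma}
\begin{proof}
Call the minimum $\mu(w)$. It is continuous and positively homogeneous in $w$. If the claim fails, there are $\eta>0$, $h_k\downarrow0$ and unit vectors $d_k\to d$ with $F(z+h_kd_k)-F(z)\le h_k(\mu(d_k)-\eta)$. Put $y_k:=z+h_kd$. Since $F$ is Lipschitz, $F(y_k)=F(z+h_kd_k)+o(h_k)$, and so
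\[
F^\circ(z;-d)\ge\limsup_{k\to\infty}\frac{F(z)-F(y_k)}{h_k}\ge-\mu(d)+\eta .
\]
But $F^\circ(z;-d)=-\mu(d)$ by Eq.~\eqref{eq:support}, a contradiction.
\end{proof}

\begin{lemma}\label{lem:slice}
Let $\Omega=(0,T)\times B_R$, and let $W$ be Lipschitz on $\bar\Omega$ with weak gradient satisfying $\|\nabla_xW\|_2\le\eps$ almost everywhere. Then $|W(t,x)-W(t,y)|\le\eps\|x-y\|_2$ for all $t\in[0,T]$ and $x,y\in\bar B_R$.
\end{lemma}
\begin{proof}
By continuity we may assume $(t,x),(t,y)\in\Omega$, so that the segment joining them is a compact subset of $\Omega$. On this segment, every sufficiently fine mollification of $W$ has spatial gradient of norm at most $\eps$, and hence satisfies the inequality. The mollifications converge to $W$ at both endpoints.
\end{proof}

\end{document}
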